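# Compatibility and exact simulation of weakly dependent conditional models without two-cycles

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 65C05, 62H05; secondary 82B20

*Keywords:* Cluster expansion, Compatibility, Dependence network, Exact simulation, Multiple imputation, Valid scan order

**Abstract.** A dependence network is assembled from one regression per variable. After feature selection, it may contain feedback loops but no full conditional. The regressions then need not come from a joint distribution, and even when they do, Gibbs sampling can fail under every scan order. We prove that compatibility is automatic if no two variables predict each other and the dependence satisfies a high-temperature condition. The condition places no bound on the number of variables or predictors. For logistic regressions, it suffices that the absolute slopes on the arrows into and out of each variable sum to at most 1/25. Under the same assumptions, we give an algorithm that draws any variable exactly, given any set of the others, from one compatible joint distribution in a bounded expected number of basic operations. A single sweep, in any order, therefore yields an exact sample or imputation. For pairwise terms the condition is optimal up to a constant factor. With two-cycles, compatibility is NP-hard however weak the dependence.

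## 1. Introduction

Large multivariate models are often elicited in pieces. Different specialists, or different studies, supply a regression for each variable on the few others that seem relevant. If the resulting graph is acyclic, the product of the regressions is a joint probability density (JPD), and one pass through the variables simulates it. Heckerman et al. [12] allow cycles, and use Gibbs sampling (GS) to combine the pieces of such a dependence network (DN).

Consider three regressions $p_1(x_1|x_3)$, $p_2(x_2|x_1)$ and $p_3(x_3|x_2)$. Is there a JPD with these conditionals? If so, does GS find it? Example 1 shows that the first answer depends on the strength of the regressions, and that the second can be negative for all scan orders.

Let $V=\{1,\dots,d\}$. A DN is a collection $\mathcal M=\{p_i(x_i|x_{C_i}):i\in V\}$ of conditional probability densities (CPD), where $C_i\subseteq V\setminus\{i\}$. Its graph has an arrow $j\to i$ when $j\in C_i$. A *two-cycle* is a pair with $j\in C_i$ and $i\in C_j$. As in Kuo and Wang [14], $\mathcal M$ is *compatible* if some JPD has $p_i$ as its conditional density of $x_i$ given $x_{C_i}$, for every $i$. No independence from the omitted variables is asserted. This differs from the consistency of [12], which treats each CPD as a full conditional.

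For full conditionals, compatibility imposes restrictive identities [3,4]. For mixtures of marginals and conditionals, there are criteria for examining a given collection [6,15], and hardness results are known for succinctly encoded conditionals [7]. On the simulation side, Kuo and Wang [14] take a compatible model that satisfies the uniqueness condition of Gelman and Speed [10]. They show that GS in the associated order is valid exactly when the feedback sets are nested. That setting requires a full conditional. For a large cyclic DN with only local conditionals, two questions remain.

(i) Existence: Is there a condition, independent of $d$, under which freely chosen regressions are compatible?

(ii) Simulation: When no scan order is valid, can a compatible JPD still be sampled efficiently?

We answer both questions affirmatively for weakly dependent models without two-cycles. Section 2 constructs the JPD. Section 3 gives an exact sampler with linear expected cost, for which all $d!$ scan orders are valid. Section 4 treats standard regressions and the need for the hypotheses. It also shows that, for discrete models with boundedly many predictors and probabilities bounded below, sufficiently long loops guarantee compatibility without weak dependence.

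The nearest existence results known to us construct dilute point processes with prescribed one- and two-point correlations [1,13]. Their constraints are marginal. In a DN, each constraint involves the unknown law of the predictors, which depends on the other constraints. We use the polymer method of Gruber and Kunz [11]; see also [17]. The new ingredients are the choice of polymer weights and a cancellation, due to the absence of two-cycles, that makes their sum converge.

## 2. Compatibility of a network with feedback

Each $x_i$ takes values in a probability space with reference law $\nu_i$, and densities are taken with respect to these laws. In all numbered examples, the variables are $\pm1$ and $\nu_i$ is uniform.

**Example 1.** Let $p_i=1+\rho x_ix_{i-1}$ for $i\in\{1,2,3\}$, with $x_0=x_3$ and $|\rho|<1$. A compatible JPD must have all three correlations equal to $\rho$. Because $x_1x_2+x_2x_3+x_3x_1\ge-1$, none exists for $\rho<-1/3$. For $\rho\ge-1/3$, the density $1+\rho(x_1x_2+x_2x_3+x_3x_1)$ is compatible. The stationary correlations of GS are as follows; the other four orders are rotations of these two.

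| Scan order | $\mathrm E x_1x_2$ | $\mathrm E x_2x_3$ | $\mathrm E x_3x_1$ |
|---|---|---|---|
| $x_1\to x_2\to x_3$ | $\rho$ | $\rho$ | $\rho^2$ |
| $x_3\to x_2\to x_1$ | $0$ | $0$ | $\rho$ |

Repeating updates, or randomizing them independently of the state, does not help. Let $\rho>0$. Once every variable has been updated, all correlations are at most $\rho$ in absolute value. Each later update of $x_j$ leaves its correlation with $x_{j+1}$ at most $\rho^2$. The three correlations then sum to at most $2\rho+\rho^2<3\rho$. □

Write $I_i$ for integration over $x_i$, and $M_S$ for integration over all variables outside $S$. These operators commute, and they factor over products of functions of disjoint sets of variables.

Suppose that the CPDs are expanded in countably many *terms*,
$$p_i(x_i|x_{C_i})=1+\sum_{t:\,h(t)=i}a_t(x).\tag{1}$$
A term $t$ has a *support* $V_t\subseteq V$, a *head* $h(t)\in V_t$ and a bound $\lambda_t>0$. The measurable function $a_t$ depends only on $x_{V_t}$, and satisfies $|a_t|\le\lambda_t$ and $I_{h(t)}a_t=0$. We call $\mathcal M$ *weakly dependent* if, for some $c\in(0,1/8]$,
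$$\sum_{t:\,v\in V_t}\lambda_t\,e^{8c|V_t|}\le c\qquad\text{for every }v\in V.\tag{2}$$

**Theorem 1.** *Every weakly dependent DN without two-cycles is compatible.*

*More generally, let $\mathcal M$ be any DN satisfying (2), and let the sets $D_i\subseteq V\setminus\{i\}$ define a graph without two-cycles. There is a strictly positive JPD $f$ such that, for all $i$,*
$$f(x_i|x_{D_i})=\mathrm E_f\{p_i(x_i|X_{C_i})\mid X_{D_i}=x_{D_i}\}.\tag{3}$$
*Furthermore, $|f(x_v|x_S)-1|\le2c$ whenever $v\notin S$.*

The first assertion is the case $D_i=C_i$. If $\mathcal M$ has two-cycles, one may delete an arrow from each. Then (3) reproduces every regression after averaging over its deleted predictors.

### 2.1. The construction

Put $U_i=D_i\cup\{i\}$. We define finite *trees* recursively. A tree is a pair $\gamma=(t,\mathcal P)$, where $t$ is a term and $\mathcal P$ is a possibly empty set of trees whose supports are pairwise disjoint and each meet $V_t$. Its support and head are
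$$V_\gamma=V_t\cup\bigcup_{\delta\in\mathcal P}V_\delta,\qquad h(\gamma)=h(t).$$
Its *nodes* are the root, labelled $t$, and the nodes of the members of $\mathcal P$. A term may label several nodes. Let $\lambda_\gamma$ be the product of the bounds $\lambda_t$ over all nodes. With $i=h(t)$, define
$$w_\gamma=M_{U_i}\Big(a_t\,I_i\prod_{\delta\in\mathcal P}w_\delta\Big).\tag{4}$$

A *packing* is a set of trees with pairwise disjoint supports. The JPD will be
$$f=\sum_{\text{packings }\mathcal I}\ \prod_{\gamma\in\mathcal I}w_\gamma,\tag{5}$$
where the empty packing contributes 1.

The difficulty is convergence, since the same $m$ terms may be arranged into factorially many trees. We show that few arrangements survive the integrations in (4). Define
$$L(\gamma)=\{h(t)\}\cup\bigcup_{\delta\in\mathcal P}\{L(\delta)\setminus V_t\}.$$
Call $\gamma$ *proper* if $L(\gamma)\subseteq U_{h(\gamma)}$ and every member of $\mathcal P$ is proper.

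**Lemma 1.** *The function $w_\gamma$ depends only on the variables in $V_\gamma\cap U_{h(\gamma)}$, and $|w_\gamma|\le\lambda_\gamma$. Moreover, $I_vw_\gamma=0$ for $v\in L(\gamma)$, and $w_\gamma=0$ unless $\gamma$ is proper.*

**Proof.** We use induction. The first two claims are immediate from (4). Let $g$ be the function in parentheses in (4). We have $I_ig=0$ because $I_ia_t=0$. If $v\in L(\delta)\setminus V_t$, then only the factor $w_\delta$ can depend on $x_v$, so $I_vg=0$. Thus $I_vg=0$, and hence $I_vw_\gamma=0$, for all $v\in L(\gamma)$.

If such a $v$ lies outside $U_i$, then $M_{U_i}$ includes $I_v$, so $w_\gamma=0$. If some $\delta\in\mathcal P$ is improper, then $g=0$. □

Two nodes *overlap* if the supports of their terms meet. By induction, the overlap graph of a tree is connected. Of two overlapping nodes, one is an ancestor of the other, because sibling subtrees have disjoint supports. We say that the ancestor is *above* the other node. The labelled nodes with this relation form a heap in the sense of Viennot [19].

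**Lemma 2.** *A proper tree is determined by its labelled nodes and the relation "above" on overlapping pairs.*

**Proof.** For $v\in V_\gamma$, the nodes whose terms contain $v$ in their support are totally ordered. By induction on the definition of $L$, we have $v\in L(\gamma)$ exactly when the highest of these nodes has head $v$. Hence the data determine $L(\gamma)$.

The head $i$ of $\gamma$ satisfies $i\in L(\gamma)\subseteq U_i$. A second index $j$ with this property would give $j\in D_i$ and $i\in D_j$, which is excluded. So $i$ is determined, and the root is the highest node containing $i$.

After the root is deleted, the components of the overlap graph are the node sets of the members of $\mathcal P$. Apply the same argument to each component. □

### 2.2. Counting and drawing proper trees

Set
$$\kappa=e^{2c},\qquad \mu_\gamma=\lambda_\gamma\kappa^{|V_\gamma|},\qquad \pi_t=\lambda_te^{5c|V_t|}.$$
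A *term draw at $v$* returns each $t$ with $v\in V_t$ with probability $\pi_t/c$, and otherwise returns nothing. By (2), these probabilities sum to at most one.

A *basic operation* is one of the following: a real arithmetic step, a table or set-membership look-up, a uniform random number, a draw from some $\nu_v$, a term draw, or an evaluation of some $a_t$. When there are finitely many terms, alias tables [20] provide term draws in constant time after linear preprocessing.

**Lemma 3.** *For every $u\in V$,*
$$\sum_{\gamma\text{ proper}:\ u\in V_\gamma}\mu_\gamma\le c.\tag{6}$$
*There is a procedure $\mathrm{Tree}(u)$ that returns each tree in this sum with probability $\mu_\gamma/c$, and otherwise returns nothing. It uses a number of basic operations polynomial in a random size $N$ with $\mathrm Ee^{cN}\le(1+c)/c$. When a tree is returned, $N$ is the sum of $|V_t|$ over its nodes.*

**Proof.** We first encode a proper tree $\gamma$ with $u\in V_\gamma$. All choices below follow a fixed deterministic rule.

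Give each node a height equal to minus its depth. Overlapping nodes have different heights, ordered according to "above". Call an overlapping pair *tight* if its heights differ by one.

Suppose the tight pairs do not connect all nodes, and take one of their components. Among the overlapping pairs with exactly one node in this component, choose one with the smallest height gap $s\ge2$. Shift the whole component by $s-1$ so that this pair becomes tight. No overlapping pair is tied or reversed, and the number of components decreases. Repeating this step connects all nodes by tight pairs.

Choose a spanning tree of tight pairs, started at a node containing $u$. Give a node labelled $t$ the $2|V_t|$ *slots* $(v,+)$ and $(v,-)$, for $v\in V_t$. Put each of its children in the spanning tree into the slot specified by their least common variable and the sign of their height difference. Two children cannot occupy the same slot, for they would overlap at equal heights.

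Call the resulting arrangement of terms and slots the *code* of $\gamma$. It determines the labelled nodes and their heights up to translation. By Lemma 2, it determines $\gamma$.

Now run a branching process, starting from one slot at $u$. Independently, each slot at a variable $v$ is left empty with probability $1-c$. Otherwise a term draw is made at $v$. If the draw returns $t$, the slot is filled and $2|V_t|$ new slots are opened. If it returns nothing, the slot is marked as spoiled. Thus a slot at $v$ is filled by a given $t$ with $v\in V_t$ with probability $\pi_t$.

Let $N$ be the sum of $|V_t|$ over the filled slots. Let $g_n$ be the maximum of $\mathrm Ee^{cN}$ over starting variables when only $n$ generations are counted. Then $g_0=1$. If $g_n\le1+c\le e^c$, condition (2) gives
$$g_{n+1}\le1+\max_v\sum_{t:\,v\in V_t}\pi_te^{c|V_t|}g_n^{2|V_t|}\le1+c.$$
Hence $\mathrm Ee^{cN}\le1+c$. From now on, always make the term draw at the first slot. This conditions on an event of probability $c$, so $\mathrm Ee^{cN}\le(1+c)/c$.

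The code of $\gamma$ has $m\le2N$ empty slots, and $N\ge|V_\gamma|$. Since $(1-c)^2\ge e^{-3c}$ for $c\le1/8$, the process produces this code with probability
$$P_\gamma=c^{-1}(1-c)^m\prod_{\text{nodes}}\pi_t\ \ge\ c^{-1}\lambda_\gamma e^{2cN}\ \ge\ \mu_\gamma/c.$$
Different trees have different codes, so (6) follows.

To implement $\mathrm{Tree}(u)$, run the process and attempt the reconstruction of Lemma 2. Return nothing unless no slot is spoiled and the result is a proper tree $\gamma$ whose code is the observed outcome. In that case, return $\gamma$ with probability $\mu_\gamma/(cP_\gamma)$. Reconstruction and encoding take polynomially many operations in $N$. □

### 2.3. Proof of Theorem 1

By Lemmas 1 and 3, the series (5) converges absolutely and uniformly, with absolute sum at most $(1+c)^d$. It may therefore be integrated term by term. Since $M_\emptyset w_\gamma=0$ for every tree, $f$ integrates to one.

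*Positivity.* Fix $S\subseteq V$ and $x_S$, and put $z_\gamma=(M_Sw_\gamma)(x_S)$. For $A\subseteq V$, let $Z(A)$ be the sum of $\prod z_\gamma$ over the packings whose supports avoid $A$. Then $Z(V)=1$ and $Z(\emptyset)=(M_Sf)(x_S)$. For $u\notin A$, separating the tree that covers $u$ gives
$$Z(A)=Z(A\cup\{u\})+\sum_{\gamma:\ u\in V_\gamma,\ V_\gamma\cap A=\emptyset}z_\gamma Z(A\cup V_\gamma).\tag{7}$$

We claim that $Z(A)>0$ and $Z(A\cup\{u\})\le\kappa Z(A)$. Assume this for all strict supersets of $A$. Then in (7),
$$0<Z(A\cup V_\gamma)\le\kappa^{|V_\gamma|-1}Z(A\cup\{u\}).$$
By (6) and $\kappa\ge1+c$,
$$Z(A)\ge(1-c/\kappa)Z(A\cup\{u\})\ge\kappa^{-1}Z(A\cup\{u\})>0.$$
The claim follows by downward induction. Taking $S=V$ shows that $f>0$. For any $S$, the claim also gives
$$R(A):=\kappa^{-|A|}Z(A)/Z(\emptyset)\in(0,1].$$

Let $v\notin S$. A packing has at most one tree covering $v$, and every other tree satisfies $M_{S\cup\{v\}}w_\gamma=M_Sw_\gamma$. Subtracting $M_Sf$ from $M_{S\cup\{v\}}f$ and dividing by $M_Sf$ yields
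$$f(x_v|x_S)=1+\sum_{\gamma\text{ proper}:\ v\in V_\gamma}\mu_\gamma R(V_\gamma)\,\frac{M_{S\cup\{v\}}w_\gamma-M_Sw_\gamma}{\lambda_\gamma}.\tag{8}$$
By (6), the sum has absolute value at most $2c$.

*The conditionals.* Fix $i$, and consider a tree with head $j\ne i$. If $j\notin D_i$, then $M_{U_i}w_\gamma=M_{D_i}w_\gamma=0$, because $I_jw_\gamma=0$. If $j\in D_i$, then $i\notin D_j$, so $w_\gamma$ does not depend on $x_i$. In both cases, $M_{U_i}w_\gamma=M_{D_i}w_\gamma$.

A tree with head $i$ satisfies $M_{U_i}w_\gamma=w_\gamma$ and $M_{D_i}w_\gamma=0$, and a packing contains at most one such tree. Therefore
$$M_{U_i}f-M_{D_i}f=\sum_{\gamma:\,h(\gamma)=i}w_\gamma\sum_{\mathcal J}\prod_{\delta\in\mathcal J}M_{U_i}w_\delta,\tag{9}$$
where $\mathcal J$ ranges over the packings that avoid $V_\gamma$.

On the other hand, (1) and (5) give
$$(p_i-1)I_if=\sum_{t:\,h(t)=i}\ \sum_{\mathcal I}a_t\,I_i\prod_{\delta\in\mathcal I}w_\delta.$$
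Split $\mathcal I$ into the set $\mathcal P$ of trees whose supports meet $V_t$ and the remainder $\mathcal J$. Put $\gamma=(t,\mathcal P)$. This is a bijection from the pairs $(t,\mathcal I)$ to the pairs $(\gamma,\mathcal J)$ in (9). By (4) and the disjointness of supports, $M_{U_i}$ sends each summand to the corresponding summand of (9). Hence
$$M_{U_i}f-M_{D_i}f=M_{U_i}\{(p_i-1)I_if\}.$$
Since $M_{U_i}I_i=M_{D_i}$, this says that $M_{U_i}f=M_{U_i}(p_iI_if)$. Division by $M_{D_i}f$ gives (3). □

## 3. A sampler for which every scan order is valid

Although (5) is an infinite series, it can be sampled without truncation.

**Theorem 2.** *Assume (2), and let $f$ be the JPD (5) for sets $D_i$ without two-cycles. For every $S\subseteq V$, $v\notin S$ and $x_S$, Algorithm 1 returns an exact draw from $f(x_v|x_S)$. Its expected number of basic operations is bounded by a constant depending only on $c$.*

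By the chain rule, one sweep in any order gives an exact sample of $f$ in $O(d)$ expected basic operations. Likewise, any $m$ missing values can be imputed exactly, given all observed values, in $O(m)$ expected basic operations. All patterns of missingness are imputed from the same JPD.

Exact local samplers are known for Gibbs measures with a given potential [2]. Generating polymers by a subcritical process followed by rejection is an idea of [5]. Our weights are signed, so we estimate the ratios in (8) by the random-walk method of von Neumann and Ulam [9]. Two subroutines are needed.

*Estimating a weight.* For $\gamma=(t,\mathcal P)$ with head $i$, define $\widehat w_\gamma(x)$ recursively. Obtain $x'$ from $x$ by redrawing the coordinates in $V_\gamma\setminus U_i$ from their reference laws. Obtain $x''$ from $x'$ by redrawing coordinate $i$. Return
$$a_t(x')\prod_{\delta\in\mathcal P}\widehat w_\delta(x''),$$
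using independent recursive calls. By (4), this has mean $w_\gamma(x)$, and its absolute value is at most $\lambda_\gamma$.

To compute $W(\gamma,x_S)$, draw the coordinates in $V_\gamma\setminus S$ from their reference laws and return $\widehat w_\gamma/\lambda_\gamma$. This lies in $[-1,1]$ and has mean $(M_Sw_\gamma)(x_S)/\lambda_\gamma$.

*Estimating a ratio.* With $x_S$ fixed, $\mathrm{Ratio}(\emptyset)$ returns 1. For $A\ne\emptyset$, let $u=\min A$ and choose one of three actions.

- With probability $1/\kappa$, return $\mathrm{Ratio}(A\setminus\{u\})$.
- With probability $c/\kappa$, call $\mathrm{Tree}(u)$. If it gives a tree $\gamma$ with $V_\gamma\cap A=\{u\}$, return $-W(\gamma,x_S)\,\mathrm{Ratio}(A\cup V_\gamma)$. Otherwise return 0.
- With the remaining probability, return 0.

Every call uses fresh randomness.

**Algorithm 1.**

1. Draw $y\sim\nu_v$ and call $\mathrm{Tree}(v)$. If no tree is returned, output $y$.
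2. Otherwise, let $\gamma$ be the tree. Compute $\xi=\mathrm{Ratio}(V_\gamma)$, and compute $\zeta=W(\gamma,x_{S\cup\{v\}})$ with $x_v=y$.
3. Output $y$ with probability $1/2+c\xi\zeta$. Otherwise output a fresh draw from $\nu_v$.

**Proof of Theorem 2.** A call of Ratio makes at most one recursive call, and does so with probability at most $(1+c)/\kappa\le e^{-c}$. It therefore terminates almost surely, with a value in $[-1,1]$.

Applying (7) to $A\setminus\{u\}$ gives
$$R(A)=\frac1\kappa R(A\setminus\{u\})-\frac c\kappa\sum_{\gamma\text{ proper}:\ V_\gamma\cap A=\{u\}}\frac{\mu_\gamma}{c}\,\frac{z_\gamma}{\lambda_\gamma}\,R(A\cup V_\gamma).$$
The mean of $\mathrm{Ratio}(A)$ satisfies the same equations, with the same value at $\emptyset$. The absolute coefficients on the right sum to at most $e^{-c}<1$, so the solution is unique. Hence $\mathrm E\,\mathrm{Ratio}(A)=R(A)$.

Condition on the tree $\gamma$ in Step 2, and put $g(y)=(M_{S\cup\{v\}}w_\gamma)(x_S,y)/\lambda_\gamma$. The candidate $y$ is kept with probability $1/2+cR(V_\gamma)g(y)$. Adding the contribution of the fresh draw, the output has density
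$$1+cR(V_\gamma)\Big\{g(y)-\int g\,d\nu_v\Big\}.$$
The tree $\gamma$ occurs with probability $\mu_\gamma/c$, and the output has density 1 when no tree occurs. Averaging gives (8).

Finally, the total cost is polynomial in the number of calls of Ratio and the sum of the sizes $N$ in Lemma 3. The $n$th call of Ratio occurs with probability at most $e^{-c(n-1)}$. Each size has a bounded exponential moment given the past. By Minkowski's inequality, every moment of the total is bounded in terms of $c$. □

## 4. Applications and limits

### 4.1. Regression models

**Corollary 1.** *Let $p_i(x_i|x_{C_i})\propto\exp\{\sum_{j\in C_i}\phi_{ij}(x_i,x_j)\}$, with arbitrary reference laws. Suppose that $|\phi_{ij}|\le\beta_{ij}$, put $\beta_{ij}=0$ for $j\notin C_i$, and assume*
$$\sum_j(\beta_{ij}+\beta_{ji})\le1/100\qquad\text{for every }i.$$
*Then (2) holds with $c=1/16$. If there is no two-cycle, the model is compatible. If also the state spaces have bounded finite size, a compatible JPD can be sampled exactly in expected time $O(d)$, after preprocessing in expected time linear in the size of the graph.*

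**Proof.** For a nonempty word $J=(j_1,\dots,j_n)$ with letters in $C_i$, put $u_J=\phi_{ij_1}\cdots\phi_{ij_n}/n!$. Then $p_i=G/I_iG$, where $G=1+\sum_Ju_J$. Expanding $1/I_iG$ as a geometric series gives
$$p_i-1=\sum_{m\ge0}\ \sum_{J_0,\dots,J_m}(-1)^m(u_{J_0}-I_iu_{J_0})\prod_{\ell=1}^mI_iu_{J_\ell}.$$
Take each nonzero summand as a term with head $i$. If its concatenated word is $(j_1,\dots,j_n)$, use $V_t=\{i,j_1,\dots,j_n\}$ and $\lambda_t=2\prod_\ell\beta_{ij_\ell}$. A word of length $n$ has $2^{n-1}$ splittings.

Put $K=e^{1/2}$ and $r_i=\sum_j\beta_{ij}$. The left side of (2) is at most
$$\sum_{n\ge1}2^nK^{n+1}\Big(r_v^n+n\sum_i\beta_{iv}r_i^{n-1}\Big)\le\frac{2e/100}{(1-K/50)^2}<\frac1{16}.$$

This dominating series also provides the term draws. Replace each factor $r^{n-1}$ by $100^{1-n}$, which preserves the bound. Choose the length, then the head and one letter, with the weights in the series divided by $c$. When the head is not $v$, that letter is $v$ and its position is uniform; otherwise it is the first letter. Given the head $i$, let each remaining letter be $j$ with probability $100\beta_{ij}$, and split the word uniformly. Return nothing on any unused probability. Each term is proposed with an explicit probability of at least $\pi_t/c$, so rejection gives a term draw.

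With alias tables for the rows and columns of $(\beta_{ij})$, drawing and evaluating a term cost $O(n)$, and $n$ has bounded mean. Each drawn term is evaluated at most once, and arrows can be looked up in a hash table. The time bound now follows from Theorem 2. □

For logistic regressions on $\{0,1\}$ with slopes $b_{ij}$, take $\phi_{ij}=b_{ij}(x_i-\tfrac12)(x_j-\tfrac12)$ and absorb the rest into $\nu_i$. The condition becomes $\sum_j(|b_{ij}|+|b_{ji}|)\le1/25$, with arbitrary intercepts.

For unstructured tables with in-degree and out-degree at most $k$, use the single term $p_i-1$ and $c=1/\{8(k+1)\}$. Then $|p_i-1|\le1/\{22(k+1)^2\}$ implies (2).

### 4.2. The need for the hypotheses

**Example 2 (Two-cycles).** If $i$ and $j$ predict each other, the CPDs $p_i=1+\varepsilon x_ix_j$ and $p_j=1-\varepsilon x_ix_j$ are incompatible for every $\varepsilon\in(0,1)$. Hence all weakly dependent DNs on a graph are compatible if and only if the graph has no two-cycle.

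There is also a computational obstruction. Take an instance of not-all-equal 3-satisfiability, which is NP-complete [16]. Give its variables $y$ uniform marginals and no predictors. For each clause, let $\chi(y)$ indicate that it is satisfied, and add two variables $s,s'$ with
$$p(s|s',y_{\rm clause})=1+\varepsilon ss'\chi(y),\qquad p(s'|s)=1+\varepsilon ss'.$$
A compatible JPD has $\varepsilon\,\mathrm E\chi=\mathrm Ess'=\varepsilon$, so $y$ is almost surely a solution. Conversely, given a solution $y^*$, take $y=\pm y^*$ with equal probabilities and let the pairs $(s,s')$ be independent of it and of each other, with density $1+\varepsilon ss'$. This JPD is compatible.

Condition (2) holds for an inverse-polynomial $\varepsilon$. Thus, when two-cycles are allowed, compatibility is NP-hard even under (2), and one draw from a compatible JPD solves the instance. □

**Example 3 (The order of the bound).** Let $d=2k+1$ be a prime congruent to 3 modulo 4. Let $C_i$ consist of the $j$ for which $i-j$ is a nonzero square modulo $d$. Every pair of variables is joined by exactly one arrow. Each variable lies in $k$ of the sets $C_i$, and each pair lies in $(k-1)/2$ of them.

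Put $s=\sum_jx_j$, $s_i=\sum_{j\in C_i}x_j$ and $p_i=1-\rho x_is_i/k$, with $0<\rho<1$. Then $\sum_is_i^2=(k+1)d/2+(k-1)s^2/2$. A compatible JPD would satisfy
$$0\le\mathrm Es^2=d+2\sum_i\mathrm Ex_is_i=d-\frac{2\rho}k\sum_i\mathrm Es_i^2\le d\Big(1-\rho\,\frac{k+1}k\Big).$$
So the model is incompatible for $\rho>k/(k+1)$. Theorem 1, with $c=1/16$, makes it compatible for $\rho\le1/87$. For pairwise terms, (2) is therefore optimal up to a constant factor, at arbitrarily large degrees. □

**Example 4 (Outgoing arrows).** Consider
$$p(z|y)=1+\varepsilon yz,\qquad p(x_j|z,x_1,\dots,x_{j-1})=1+\varepsilon zx_j\quad(j\le k),\qquad p(y|x_1,\dots,x_k)=1.$$
There is no two-cycle, and each CPD has at most one term, of size $\varepsilon$. Under a compatible JPD, the residuals $x_j-\varepsilon z$ are centred and uncorrelated, with variance at most one. Writing $\bar x$ for the average of the $x_j$, we get
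$$\varepsilon^2=|\mathrm E\,y(\bar x-\varepsilon z)|\le k^{-1/2},$$
which fails for large $k$. It is therefore not enough to bound the influences *on* each variable. Condition (2) must also count the terms in which the variable is a predictor. □

### 4.3. Strong dependence with long loops

**Theorem 3.** *For every $k$ and $\eta>0$ there is a constant $C$ with the following property. Consider a DN on $d\ge3$ finite-valued variables, with at most $k$ predictors per variable and all conditional probabilities at least $\eta$. If every directed cycle has length at least $C\log d\log\log d$, then the DN is compatible.*

**Proof.** Here CPDs are written as mass functions. A feedback set is a set of vertices meeting every directed cycle. A fractional feedback set is a nonnegative vector whose sum on each directed cycle is at least one. We use the following result of Seymour [18] and Even et al. [8]. For any nonnegative vertex weights, some feedback set has weight at most $K_0\log d\log\log d$ times that of any fractional feedback set, where $K_0$ is an absolute constant.

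Apply this to the constant vector $1/(C\log d\log\log d)$. By the minimax theorem, there is a random feedback set $F$ with $\Pr(i\in F)\le K_0/C$ for all $i$. Take $C=K_0(2/\eta)^{k+1}$.

Let $\mathcal R$ be the compact convex set of families $r=\{r_i(x_i|x_{C_i})\}$ of CPDs with entries at least $\eta/2$. Define a law $P_r$ as follows. Draw $F$, and draw the variables in $F$ uniformly. Then draw the others from the $r_i$, with predictors first.

Each state space has at most $1/\eta$ points, so every draw gives each value probability at least $\eta/2$. Consequently $P_r(x_{C_i})\ge(\eta/2)^k$ and $P_r(i\in F|x_{C_i})\le\eta/2$. It follows that
$$r_i'(x_i|x_{C_i})=\frac{p_i(x_i|x_{C_i})-P_r(i\in F,x_i|x_{C_i})}{P_r(i\notin F|x_{C_i})}$$
defines a continuous map from $\mathcal R$ to itself. By Brouwer's theorem it has a fixed point $r$, for which
$$P_r(x_i|x_{C_i})=P_r(i\notin F|x_{C_i})\,r_i(x_i|x_{C_i})+P_r(i\in F,x_i|x_{C_i})=p_i(x_i|x_{C_i}).\qquad\square$$

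## 5. Conclusion

Under weak dependence, a network without two-cycles shares the two main conveniences of an acyclic one. Its regressions can be chosen separately, and a JPD that honours all of them can be simulated in one sweep. The sweep uses Algorithm 1 in place of the Gibbs update.

The compatible JPD is generally not unique, and (5) selects one of them. Our constants are conservative, and (2) excludes unbounded interactions such as those of normal linear regression. We do not know whether the cycle length required in Theorem 3 must grow with $d$.

## References

[1] R.V. Ambartzumian, H.S. Sukiasian, Inclusion-exclusion and point processes, Acta Appl. Math. 22 (1991) 15–31.

[2] K. Anand, M. Jerrum, Perfect sampling in infinite spin systems via strong spatial mixing, SIAM J. Comput. 51 (2022) 1280–1295.

[3] B.C. Arnold, E. Castillo, J.M. Sarabia, Conditionally specified distributions: An introduction, Statist. Sci. 16 (2001) 249–274.

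[4] J. Besag, Spatial interaction and the statistical analysis of lattice systems, J. R. Stat. Soc. Ser. B 36 (1974) 192–236.

[5] A. Blanca, S. Cannon, W. Perkins, Fast and perfect sampling of subgraphs and polymer systems, ACM Trans. Algorithms 20 (2024).

[6] L. Burigana, M. Vicovaro, Compatibility of distributions in probabilistic models: An algebraic frame and some characterizations, Algebr. Stat. 11 (2020) 213–246.

[7] G. Emerson, On the complexity of the compatibility problem for succinctly encoded conditional distributions, arXiv:2608.31120, 2026.

[8] G. Even, J. Naor, B. Schieber, M. Sudan, Approximating minimum feedback sets and multicuts in directed graphs, Algorithmica 20 (1998) 151–174.

[9] G.E. Forsythe, R.A. Leibler, Matrix inversion by a Monte Carlo method, Math. Tables Other Aids Comput. 4 (1950) 127–129.

[10] A. Gelman, T.P. Speed, Characterizing a joint probability distribution by conditionals, J. R. Stat. Soc. Ser. B 55 (1993) 185–188; Corrigendum, 61 (1999) 483.

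[11] C. Gruber, H. Kunz, General properties of polymer systems, Comm. Math. Phys. 22 (1971) 133–161.

[12] D. Heckerman, D.M. Chickering, C. Meek, R. Rounthwaite, C. Kadie, Dependency networks for inference, collaborative filtering, and data visualization, J. Mach. Learn. Res. 1 (2000) 49–75.

[13] T. Kuna, J.L. Lebowitz, E.R. Speer, Realizability of point processes, J. Stat. Phys. 129 (2007) 417–439.

[14] K.-L. Kuo, Y.J. Wang, Simulating conditionally specified models, J. Multivariate Anal. 167 (2018) 171–180.

[15] E. Miranda, M. Zaffalon, Compatibility, desirability, and the running intersection property, Artificial Intelligence 283 (2020) 103274.

[16] T.J. Schaefer, The complexity of satisfiability problems, in: Proc. 10th ACM Symposium on Theory of Computing, 1978, pp. 216–226.

[17] A.D. Scott, A.D. Sokal, The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma, J. Stat. Phys. 118 (2005) 1151–1261.

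[18] P.D. Seymour, Packing directed circuits fractionally, Combinatorica 15 (1995) 281–288.

[19] G.X. Viennot, Heaps of pieces, I: Basic definitions and combinatorial lemmas, in: Lecture Notes in Math. 1234, Springer, 1986, pp. 321–350.

[20] A.J. Walker, An efficient method for generating discrete random variables with general distributions, ACM Trans. Math. Software 3 (1977) 253–256.
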